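\documentclass[preprint,authoryear,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Co}{co}
\DeclareMathOperator{\E}{E}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\jets}{\mathcal{R}}

\begin{document}

\begin{frontmatter}

\title{Potentials of Deformed Exponential Families\\ with Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalizing function of a deformed exponential family is the potential of a dually flat geometry. We ask which potentials occur, for families with an offset on a general state space. Assume that the deformed exponential is smooth and that it and its derivatives grow at most polynomially. Let $r$ be the largest even order in which its derivative is nonnegative. We show that a smooth function is locally a normalizing function if its Taylor polynomial of degree $r$ is interior to the set of those obtained on finite state spaces. Under a moment condition, membership in that set is necessary. In particular, every dually flat manifold is locally a Kaniadakis $\kappa$-exponential family, $0<\kappa<1$, if, and only if, $\kappa>1/3$. For every $0<\kappa<1$, all large multiples of a smooth convex function with positive definite Hessian are realized exactly on any given compact subset of its domain.
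\end{abstract}

\end{frontmatter}

\section{Introduction}

The normalizing function $\alpha$ of a deformed exponential family is convex, and it gives the family a dually flat geometry, see \citet{naudts} and \citet{aom}. On a finite state space, \citet{pistone11} proved that the conjugate of $\alpha$ is finite exactly on the marginal polytope and that $\nabla\alpha$ is onto its interior. We consider the converse question: which convex functions are normalizing functions? For the ordinary exponential, $\alpha$ must be analytic and must satisfy inequalities of arbitrarily high order \citep{widder}. We show that for deformations of polynomial growth the local answer is decided, apart from a boundary case, by finitely many derivatives at one point. For the Kaniadakis exponential with $\kappa>1/3$, a positive definite Hessian is enough.

Sec.~\ref{sec:background} states our assumptions; the families have an offset and an arbitrary state space. Sec.~\ref{sec:obstructions} contains the main tool, which gives an exact realization whenever there is no dual obstruction. The local characterization is in Sec.~\ref{sec:local}. In Sec.~\ref{sec:compact} we realize potentials on compact sets up to a constant factor, under a doubling condition, and give a non-parametric version. Earlier work is compared in Sec.~\ref{sec:discussion}.

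\section{Background}
\label{sec:background}

Let $\phi\colon\reals_>\to\reals_>$ be smooth and increasing, and assume that $\ln_\phi(v)=\int_1^v dy/\phi(y)$ is onto $\reals$. Smooth always means $C^\infty$. We write
\[
f=\exp_\phi=\ln_\phi^{-1}.
\]
Thus $f$ is a smooth convex bijection of $\reals$ onto $\reals_>$, with $f'>0$ and $f(0)=1$. We say that $f$ is
\begin{itemize}
\item \emph{tempered} if $f$ and each of its derivatives are bounded in modulus by polynomials;
\item \emph{doubling} if $f(2u)\le Df(u)$ for a constant $D$ and all $u\ge0$;
\item \emph{self-dual} if $f(u)f(-u)=1$.
\end{itemize}
We put $\br x=1+|x|$, and $C$ denotes a positive constant that may change from line to line. The first lemma is a standard fact about multiply monotone functions, cf.\ \citet{williamson}.

\begin{lemma}\label{lem:monotone}
Suppose that $f^{(k)}$, $k\ge1$, does not change sign. Then $f^{(k)}\ge0$, and for $0\le j<k$ we have $f^{(j)}>0$ and
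\begin{equation}\label{eq:taylor}
f(u+t)\ge f^{(j)}(u)\,t^j/j!,\qquad u\in\reals,\ t\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By descending induction, each $f^{(j)}$, $j<k$, is monotone near $-\infty$. Its limit there is zero, because $f(-\infty)=0$. Hence $f^{(j)}(u)=\int_{-\infty}^u f^{(j+1)}$, and $f,\dots,f^{(k)}$ all have the same sign. If $f^{(j)}(u)=0$ with $j<k$, then $f^{(j)}$ vanishes on $]-\infty,u]$ and so does $f$, which is impossible. Taylor's formula now gives Eq.~\eqref{eq:taylor}.
\end{proof}

If $f$ is tempered, Eq.~\eqref{eq:taylor} shows that only finitely many derivatives have constant sign. We define the \emph{index} of $f$ by
\[
r=\max\{k\text{ even}\colon f^{(k)}\ge0\text{ on }\reals\}.
\]
We have $r\ge2$, with equality if, and only if, $f''$ is not convex. We also fix a positive integer $d$ such that
\begin{equation}\label{eq:d}
|f^{(j)}(u)|\le C\br u^d,\qquad 0\le j\le r.
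\end{equation}
When $f$ is doubling, we take $d$ so large that $2^d\ge D$.

\begin{example}[Kaniadakis]\label{ex:kappa}
For $0<\kappa<1$, the exponential of \citet{kaniadakis} is
\[
f(u)=\left(\kappa u+\sqrt{1+\kappa^2u^2}\right)^{1/\kappa}.
\]
It is self-dual, and $f'=\psi f$ with $\psi(u)=(1+\kappa^2u^2)^{-1/2}$. Near $\pm\infty$ it equals $(2\kappa|u|)^{\pm1/\kappa}$ times a convergent power series in $u^{-2}$ with constant term 1. Hence it is tempered and doubling, and each derivative is positive near $-\infty$. Differentiating $k$ times the identity $(1+\kappa^2u^2)f''+\kappa^2uf'=f$, we obtain
\begin{equation}\label{eq:ode}
\left(\psi^{-2k-1}f^{(k+1)}\right)'=(1-k^2\kappa^2)\,\psi^{1-2k}f^{(k)}.
\end{equation}
By induction, $f^{(k+1)}>0$ for $k\le1/\kappa$. Conversely, $f^{(k+1)}\ge0$ implies $k\le1/\kappa$ by Eq.~\eqref{eq:taylor}. Therefore
\begin{equation}\label{eq:index}
r=2n\qquad\text{for}\qquad \frac1{2n+1}<\kappa\le\frac1{2n-1}.
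\end{equation}
\end{example}

\begin{example}[Newton]
The function $\phi(y)=y/(1+y)$ of \citet{newton} gives an exponential of linear growth, whose derivatives are polynomials in $1/(1+f)$. It is tempered and doubling, and $r=2$.
\end{example}

Let $(\mathcal X,\mu)$ be a probability space, with random variables $H_0$ and $H=(H_1,\dots,H_m)$. The \emph{$\phi$-exponential family} with \emph{offset} $H_0$ and statistics $H$ consists of the $\mu$-densities
\begin{equation}\label{eq:family}
p_\theta=f\big(H_0+\theta\cdot H-\alpha(\theta)\big).
\end{equation}
An offset is also present in \citet{vc} and \citet{mt}. In the setting of \citet{pistone11}, Eq.~\eqref{eq:family} is the affine section $\theta_0=1$ of the family with statistics $H_0,\dots,H_m$. If $\mathcal X$ is finite we speak of a \emph{finite family}. In that case $\alpha$ is smooth and convex on $\reals^m$, and $\nabla\alpha$ is the mean of $H$ under the escort density, which is proportional to $\phi(p_\theta)$.

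A function $\beta$ is \emph{realized} on $B\subset\reals^m$ if there is a family with $\alpha=\beta$ on $B$, that is,
\begin{equation}\label{eq:realized}
\E_\mu\left[f\big(H_0+\theta\cdot H-\beta(\theta)\big)\right]=1,\qquad\theta\in B.
\end{equation}
The realization has \emph{moments of order $A$} if $H_0,\dots,H_m\in L^A(\mu)$.

A \emph{Hessian potential} is a smooth function with positive definite Hessian on an open convex set. Locally, a dually flat structure is a Hessian potential, up to affine changes of $\theta$ and addition of affine functions. Both operations can be absorbed in $(H_0,H)$, so local realizability is a property of the dually flat structure. The geometry of a family will always be the one defined by $\alpha$.

\section{Obstructions}
\label{sec:obstructions}

In this section $f$ is tempered. We identify an affine function $\ell(\theta)=c+x\cdot\theta$ with $(c,x)\in\reals^{m+1}$. Eq.~\eqref{eq:realized} says that the constant 1 is a mixture of the functions $f(\ell-\beta)$. Accordingly, an \emph{obstruction} for a smooth function $\beta$ is a nonzero real distribution $T$, in the sense of Schwartz, with compact support in the domain of $\beta$, such that
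\begin{equation}\label{eq:obstruction}
T\big(f(\ell-\beta)\big)\ge T(1)\qquad\text{for all affine }\ell.
\end{equation}
In the absence of obstructions, separation alone gives only approximate solutions of Eq.~\eqref{eq:realized}. Exact solutions will follow from a compactness property of the inequalities \eqref{eq:obstruction}.

Fix an integer $s\ge d+3$, a compact set $B$, and a ball $U=\{|\theta|\le\rho\}$ with $B$ in its interior. Functions that are smooth near $B$ are extended to $U$ by a cutoff. For $a$ smooth and $T$ supported in $B$, put
\[
\|a\|=\|a\|_{C^{s+m+1}(U)},\qquad
\widehat T(\omega)=T(e^{\ii\omega\cdot\theta}),\qquad
\|T\|_s=\sup_{\omega\in\reals^m}\frac{|\widehat T(\omega)|}{\br\omega^s}.
\]
Using a cutoff, we can write $a(\theta)=\int b(\omega')e^{\ii\omega'\cdot\theta}d\omega'$ near $B$, with $|b(\omega')|\le C\|a\|\br{\omega'}^{-s-m-1}$. Since $\br{\omega+\omega'}\le\br\omega\br{\omega'}$, it follows that
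\begin{equation}\label{eq:product}
|T(a)|\le\|aT\|_s\le C\|a\|\,\|T\|_s.
\end{equation}
Thus a sequence supported in $B$ with $\|T_n\|_s=1$ is equicontinuous. It has a subsequence converging weakly to some $T$, supported in $B$, with $\|T\|_s\le1$. Along this subsequence, $T_n(a_n)\to T(a)$ whenever $a_n\to a$ in $C^\infty(U)$. The limit could be zero, and the next lemma excludes this.

\begin{lemma}\label{lem:compact}
Let $f_n$ be smooth nondecreasing functions with $0\le f_n(u)\le L\br u^d$, converging locally uniformly to a nonconstant function $F$. Let $\beta_n\to\beta$ in $C^\infty(U)$. Let $T_n$ be real distributions supported in $B$, with $\|T_n\|_s=1$ and
\begin{equation}\label{eq:onesided}
T_n\big(f_n(\ell-\beta_n)\big)\ge-L\br\ell^{s-2}\qquad\text{for all }\ell,
\end{equation}
where $L$ does not depend on $n$. If $T_n\to T$ weakly, then $T\ne0$.
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $\chi$ be a smooth probability density supported in $]1,2[$, and put
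\[
\Phi_n(u,v)=\iint f_n(yu+z-v)\,\chi(y)\chi(z)\,dy\,dz.
\]
Define $\Phi$ from $F$ in the same way. All derivatives can be moved onto $\chi(z)$, so $\Phi$ is smooth and $\Phi_n\to\Phi$ locally uniformly with all derivatives. The operator $u^i\partial_u^i$ acts on $f_n(yu+z-v)$ as $y^i\partial_y^i$. For $|u|\ge1$ we integrate by parts in $y$ for the $u$-derivatives and in $z$ for the $v$-derivatives. We obtain, uniformly in $n$, in $u\in\reals$ and in $v$ bounded,
\begin{equation}\label{eq:symbol}
|\partial_u^i\partial_v^j\Phi_n(u,v)|\le C_{ij}\br u^{d-i}.
\end{equation}
The same bounds hold for $\Phi$.

The function $\Phi(\cdot,v)$ is nonnegative, nondecreasing and nonconstant, so it is not a polynomial. Hence $\partial_u^{d+2}\Phi(\cdot,v)$ is a nonzero integrable function, and its Fourier transform is nonzero at some $\xi\ne0$. By compactness of $U$, there is a finite set $\Xi\subset\reals\setminus\{0\}$ such that the smooth functions
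\[
a_\xi(\theta)=(\ii\xi)^{-d-2}\int\partial_u^{d+2}\Phi(u,\beta(\theta))\,e^{-\ii\xi u}\,du,\qquad\xi\in\Xi,
\]
have no common zero in $U$.

\emph{Plane waves.} Fix $\xi\in\Xi$ and a smooth compactly supported $\zeta\ge0$ equal to 1 on $[-\rho-2,\rho+2]$. For $|\omega|\ge|\xi|$, put $x=\omega/\xi$, $R=|x|$ and $\ell_{c,y,z}(\theta)=y(x\cdot\theta+c)+z$. For $\tau\in\{0,\xi\}$, define
\begin{align}
W_\tau(\theta)&=\iiint f_n\big(\ell_{c,y,z}(\theta)-\beta_n(\theta)\big)\,e^{-\ii\tau c}\,\zeta(c/R)\chi(y)\chi(z)\,dc\,dy\,dz\label{eq:wave}\\
&=e^{\ii\tau x\cdot\theta}\int\Phi_n(u,\beta_n(\theta))\,\zeta\!\left(\frac{u-x\cdot\theta}R\right)e^{-\ii\tau u}\,du.\notag
\end{align}
In the last integral $|u|\le CR$, and the $\theta$-derivatives of the cutoff are bounded uniformly in $x$. Therefore $\|W_0\|\le CR^{d+1}$.

Write $W_\xi=e^{\ii\omega\cdot\theta}a_{n,\omega}$. Integration by parts gives
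\[
a_{n,\omega}(\theta)=(\ii\xi)^{-d-2}\int\partial_u^{d+2}\left[\Phi_n(u,\beta_n(\theta))\,\zeta\!\left(\frac{u-x\cdot\theta}R\right)\right]e^{-\ii\xi u}\,du.
\]
Each $u$-derivative of the cutoff contributes a factor $R^{-1}\le C\br u^{-1}$. By Eq.~\eqref{eq:symbol}, the integrand and each of its $\theta$-derivatives are $O(\br u^{-2})$, uniformly in $n$, $\omega$ and $\theta\in U$. The cutoff equals 1 for $|u|\le R$. Hence $\|a_{n,\omega}-a_\xi\|\to0$ as $n$ and $|\omega|$ both tend to infinity.

\emph{Positivity.} Let $h_n(\ell)$ be the left side of Eq.~\eqref{eq:onesided}. Then
\[
|h_n(\ell)|\le h_n(\ell)+2L\br\ell^{s-2}.
\]
We apply $T_n$ to Eq.~\eqref{eq:wave}, in which $\br{\ell_{c,y,z}}\le CR$, and get
\[
|T_n(W_\xi)|\le T_n(W_0)+CR^{s-1}\le CR^{s-1}.
\]
Together with Eq.~\eqref{eq:product}, this gives
\[
\br\omega^{-s}\,|\widehat{a_\xi T_n}(\omega)|\le C\br\omega^{-1}+C\|a_{n,\omega}-a_\xi\|,
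\]
which is arbitrarily small when $n$ and $|\omega|$ are large.

Suppose that $T=0$. Then $\widehat{a_\xi T_n}\to0$ uniformly on bounded sets as well, so $\|a_\xi T_n\|_s\to0$ for every $\xi\in\Xi$. With $b_\xi=\overline{a_\xi}/\sum_{\xi'\in\Xi}|a_{\xi'}|^2$ we have $T_n=\sum_\xi b_\xi a_\xi T_n$. Eq.~\eqref{eq:product} now gives $\|T_n\|_s\to0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:alternative}
Let $\beta$ be smooth near $B$. If $\beta$ has no obstruction $T$ supported in $B$ with $\|T\|_s<\infty$, then $\beta$ is realized on $B$ with moments of order $s-2$.
\end{proposition}

\begin{proof}
Put $w(\ell)=\br\ell^{s-2}$. The set $\mathcal P_n$ of probability measures $\nu$ on $\reals^{m+1}$ with $\int w\,d\nu\le n$ is convex and weakly compact. As $s-2>d$, we have $\sup_Bf(\ell-\beta)=o(w(\ell))$ for $\ell\to\infty$. Hence the map $\nu\mapsto\int f(\ell-\beta)\,\nu(d\ell)$ is continuous from $\mathcal P_n$ to $C(B)$ with its weak topology, and its image is convex and closed. If one of these images contains 1, we take $\mathcal X=\reals^{m+1}$ and $\mu=\nu$, with the coordinates as $H_0,\dots,H_m$.

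Otherwise, for each $n\ge2$ the Hahn--Banach theorem gives a signed measure $T_n$ on $B$ such that
\[
\int g_n\,d\nu>0\quad\text{for all }\nu\in\mathcal P_n,\qquad g_n(\ell)=T_n\big(f(\ell-\beta)-1\big).
\]
Normalize it by $\|T_n\|_s=1$. Given $\ell$, the measure with mass $1/w(\ell)$ at $\ell$ and the remaining mass at 0 belongs to $\mathcal P_2$. Therefore $g_n(\ell)\ge-|g_n(0)|\,w(\ell)$. The sequences $g_n(0)$ and $T_n(1)$ are bounded by Eq.~\eqref{eq:product}, so Eq.~\eqref{eq:onesided} holds with $f_n=f$ and $\beta_n=\beta$.

By Lemma~\ref{lem:compact}, a subsequence converges to some $T\ne0$ with $\|T\|_s\le1$. The unit mass at $\ell$ belongs to $\mathcal P_n$ for $n\ge w(\ell)$, and then $g_n(\ell)>0$. Thus $T$ is an obstruction, contrary to the assumption.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\beta$ be smooth near 0, with no obstruction supported in $\{0\}$. Then $\beta$ is realized on some neighborhood of 0 with moments of order $s-2$.
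\end{proposition}

\begin{proof}
If not, Prop.~\ref{prop:alternative} gives obstructions $S_n$ supported in the balls $\{|\theta|\le\delta_n\}$, with $\delta_n\to0$ and $\|S_n\|_s<\infty$. Define $T_n$, supported in the unit ball, by $S_n(g)=T_n(g(\delta_n\,\cdot))$. Multiply both by a positive constant so that $\|T_n\|_s=1$.

The distribution $T_n$ is an obstruction for $\beta_n=\beta(\delta_n\,\cdot)$. These functions converge smoothly to the constant $\beta(0)$, and $T_n(1)$ is bounded. By Lemma~\ref{lem:compact} we may assume $T_n\to T\ne0$. As $\widehat T$ is entire, some moment $T(\theta^\gamma)$ is nonzero. Let $q$ be its degree. For some $c>0$ and all large $n$,
\[
\sigma_n:=\max_{|\gamma'|\le q}|S_n(\theta^{\gamma'})|\ge c\,\delta_n^q.
\]
If the derivatives of $g$ of order at most $q$ vanish at 0, then $\|g(\delta_n\,\cdot)\|=O(\delta_n^{q+1})$, so $S_n(g)/\sigma_n\to0$. On polynomials of degree at most $q$, a subsequence of $S_n/\sigma_n$ converges to a nonzero functional. That subsequence therefore converges on all smooth functions to a nonzero distribution supported in $\{0\}$. The limit satisfies Eq.~\eqref{eq:obstruction}, a contradiction.
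\end{proof}

\section{Local characterization}
\label{sec:local}

We keep assuming that $f$ is tempered, with index $r$. Let $j^k\beta$ be the Taylor polynomial of degree $k$ of $\beta$ at 0. Define
\[
\jets=\{j^r\alpha\colon\alpha\text{ is the normalizing function of a finite family}\},
\]
and let $\jets^\circ$ be its interior in the space of polynomials of degree at most $r$ on $\reals^m$. The role of the marginal polytope is played here by the convex set
\[
M_k(\beta)=\Co\{j^kf(\ell-\beta)\colon\ell\in\reals^{m+1}\}
\]
in the space of polynomials of degree at most $k$.

\begin{lemma}\label{lem:jets}
Let $\beta$ be smooth near 0 and let $k\ge r$.
\begin{enumerate}
\item There is a finite family with $j^k\alpha=j^k\beta$ if, and only if, $1\in M_k(\beta)$.
\item An obstruction supported in $\{0\}$ has the form $T(g)=(P(\partial)g)(0)$, where the polynomial $P$ has even degree $q$, $2\le q\le r$, and its leading form $P_q$ is nonnegative.
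\item The following are equivalent: (a) $j^r\beta\in\jets^\circ$; (b) $\beta$ has no obstruction supported in $\{0\}$; (c) $1\in M_k(\beta)^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item A finite family is given by affine functions $\ell_i$ and probabilities $\mu_i$. As $f'>0$, the mean value theorem shows that $\sum_i\mu_if(\ell_i-\beta)=1+O(|\theta|^{k+1})$ if, and only if, $\alpha-\beta=O(|\theta|^{k+1})$.

\item Every nonzero distribution supported in $\{0\}$ is given by a polynomial $P$ of some degree $q$. For $\ell(\theta)=\beta(0)+c+tx\cdot\theta$ and $t\to+\infty$,
\begin{equation}\label{eq:leading}
T\big(f(\ell-\beta)\big)=t^qP_q(x)f^{(q)}(c)+O(t^{q-1}).
\end{equation}
If $q=0$, Eq.~\eqref{eq:obstruction} fails because $f-1$ changes sign. If $q\ge1$, it implies $P_q(x)f^{(q)}(c)\ge0$ for all $x$ and $c$. Neither factor vanishes identically, so neither changes sign. By Lemma~\ref{lem:monotone}, $f^{(q)}\ge0$. Hence $P_q\ge0$, $q$ is even and $q\le r$.

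\item Condition (c) fails exactly when some nonzero linear functional $T$ satisfies $T\ge T(1)$ on $M_k(\beta)$. Such a functional is an obstruction supported in $\{0\}$ of order at most $k$. By item 2, (b) and (c) are equivalent for every $k\ge r$.

Assume (c) with $k=r$. Then 1 is interior to the convex hull of finitely many vectors $j^rf(\ell_i-\beta)$. This persists under small changes of $j^r\beta$, so (a) follows from item 1.

Finally, let $T$ be an obstruction as in item 2. Regard $P_q$ as a polynomial in $\theta$, so that $T(P_q)=P_q(\partial)P_q>0$. For all $\epsilon>0$ and all $\ell$,
\[
T\big(f(\ell-\beta+\epsilon P_q)\big)=T\big(f(\ell-\beta)\big)+\epsilon f'\big(\ell(0)-\beta(0)\big)T(P_q)>T(1).
\]
Thus $1\notin M_r(\beta-\epsilon P_q)$, that is, $j^r\beta-\epsilon P_q\notin\jets$, and (a) fails.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:local}
Let $f$ be tempered, with index $r$, and let $\beta$ be smooth near $0\in\reals^m$.
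\begin{enumerate}
\item If $\beta$ is realized near 0 with moments of order $d+r$, then $j^r\beta\in\jets$.
\item If $j^r\beta\in\jets^\circ$, then for every $1\le A<\infty$ the function $\beta$ is realized on some neighborhood of 0 with moments of order $A$. Moreover, for every $k$ there is a finite family with $j^k\alpha=j^k\beta$.
\item $\jets^\circ$ is dense in $\jets$. If $r=2$, then $\jets^\circ$ is the set of all quadratic polynomials with positive definite Hessian.
\item If $f$ is also self-dual and doubling, the order $r$ cannot be lowered: for all large $N$, the function $\beta-N\theta_1^r$ is not realized on any neighborhood of 0, even without a moment condition.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item By Eq.~\eqref{eq:d}, the derivatives of $f(\ell-\beta)$ of order at most $r$ are $O(\br\ell^{d+r})$ near 0. We may thus differentiate Eq.~\eqref{eq:realized} under the expectation. It follows that 1 is the mean of a random vector with values in $M_r(\beta)$. In finite dimension, the mean of an integrable random vector belongs to every convex set that contains its values. Lemma~\ref{lem:jets}(1) concludes the proof.

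\item By Lemma~\ref{lem:jets}(3) there is no obstruction supported in $\{0\}$. Apply Prop.~\ref{prop:local} with $s\ge\max(A+2,d+3)$. The second assertion follows from Lemma~\ref{lem:jets}, items 3 and 1.

\item Let $\alpha$ come from a finite family $(\ell_i,\mu_i)$ with all $\mu_i>0$. By Eq.~\eqref{eq:leading}, no nonzero linear functional is constant on the vectors $j^rf(\ell-\alpha)$, $\ell\in\reals^{m+1}$. So we can add finitely many $\ell_i$ in such a way that the vectors $j^rf(\ell_i-\alpha)$ affinely span the whole space. Give mass $\epsilon$ to each new point and renormalize. By the implicit function theorem, the new normalizing function satisfies $j^r\alpha_\epsilon\to j^r\alpha$ as $\epsilon\to0$. For small $\epsilon$, the vectors $j^rf(\ell_i-\alpha_\epsilon)$ still span affinely, and 1 is a convex combination of them with positive weights. Hence $1\in M_r(\alpha_\epsilon)^\circ$ and $j^r\alpha_\epsilon\in\jets^\circ$.

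Let $r=2$. Elements of $\jets$ have positive semidefinite Hessian, so those of $\jets^\circ$ have positive definite Hessian. Conversely, let $\nabla^2\beta(0)$ be positive definite, and suppose that $T$ is an obstruction as in Lemma~\ref{lem:jets}(2). For $\ell=j^1\beta$,
\[
T\big(f(\ell-\beta)-1\big)=-f'(0)\,(P_2(\partial)\beta)(0)<0,
\]
because $P_2$ is nonnegative and nonzero. This contradicts Eq.~\eqref{eq:obstruction}.

\item We first show that, for $|u|$ large and $0\le j<r$,
\begin{equation}\label{eq:twosided}
C^{-1}f(u)|u|^{-j}\le f^{(j)}(u)\le Cf(u)|u|^{-j}.
\end{equation}
Doubling and self-duality give $f(u+|u|/2)\le Df(u)$ for both signs of $u$. The upper bound then follows from Eq.~\eqref{eq:taylor}.

For the lower bound let $1\le j<r$, so that $f^{(j)}$ is positive and nondecreasing. For $u\ge1$, Taylor's formula at 0 gives
\[
f(u)\le Cu^{j-1}+f^{(j)}(u)u^j\le Cf^{(j)}(u)u^j.
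\]
Now let $u=-t$, with $t$ large. Convexity gives $f(3t)\ge3f(t)-2\ge2f(t)$. By self-duality,
\[
2tf'(-t)\ge f(-t)-f(-3t)\ge f(-t)/2,
\]
which is the case $j=1$. Suppose that $f^{(j)}(-t)\ge cf(-t)t^{-j}$, with $1\le j<r-1$. If $\Lambda$ is a large constant, Eq.~\eqref{eq:taylor} gives
\[
f^{(j)}(-t-\Lambda t)\le j!\,f(-t)(\Lambda t)^{-j}\le\tfrac c2f(-t)t^{-j}.
\]
Subtracting, we get $\Lambda t\,f^{(j+1)}(-t)\ge\frac c2f(-t)t^{-j}$. This proves Eq.~\eqref{eq:twosided}. Using positivity and continuity on bounded intervals, we conclude that
\begin{equation}\label{eq:compare}
f^{(j)}\le Cf^{(i)}\quad\text{on }\reals,\qquad 1\le i\le j<r.
\end{equation}

Put $b(t)=\beta(t,0,\dots,0)-Nt^r$. On a small open interval $I\ni0$, which depends on $N$, we have $|b^{(j)}|\le C$ for $j<r$ and $b^{(r)}\le C-r!N$. These constants, and those below, do not depend on $N$ or $\ell$. For $\ell$ affine on $\reals$, put
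\[
y=f(\ell-b),\qquad v=\ell'-b',\qquad Y_0=f',\qquad Y_i=f^{(2i)}v^{2i}\quad(1\le i\le r/2),
\]
where the derivatives of $f$ are evaluated at $\ell-b$. Then $Y_0>0$ and $Y_i\ge0$. For $1\le i\le r/2$, the chain rule gives
\[
y^{(2i)}=Y_i+\sum_{j=2}^{2i-1}f^{(j)}Q_{ij}(v)-b^{(2i)}Y_0.
\]
Here $Q_{ij}$ is a polynomial of degree at most $j-1\le2\lfloor j/2\rfloor$, whose coefficients are polynomials in $b'',\dots,b^{(2i-1)}$. By Eq.~\eqref{eq:compare}, $|f^{(j)}Q_{ij}(v)|\le C(Y_0+Y_{\lfloor j/2\rfloor})$. Hence, for a constant $C_1>0$,
\begin{align*}
y^{(2i)}&\ge Y_i-C_1(Y_0+\dots+Y_{i-1}),\qquad 1\le i<r/2,\\
y^{(r)}&\ge Y_{r/2}-C_1(Y_0+\dots+Y_{r/2-1})-b^{(r)}Y_0.
\end{align*}
Define $\lambda_{r/2}=1$ and $\lambda_l=C_1\sum_{i>l}\lambda_i$ for $l=r/2-1,\dots,0$. Let $\mathcal L=\sum_{i=1}^{r/2}\lambda_i(d/dt)^{2i}$. For $N$ large and every $\ell$,
\[
\mathcal Ly\ge-(\lambda_0+b^{(r)})\,Y_0>0\qquad\text{on }I.
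\]

Suppose that $\beta-N\theta_1^r$ is realized near 0, and take $\ell(t)=H_0+tH_1$. Let $\eta\ge0$ be a nonzero test function supported sufficiently close to 0. Integration by parts gives $\int y\,\mathcal L\eta\,dt>0$ at every sample point. Since $y>0$ and $\E_\mu[y(t)]=1$, Fubini's theorem applies and gives $\int\mathcal L\eta\,dt>0$. This is impossible, because $\mathcal L$ has no term of order zero.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $f$ be tempered and $m\ge1$. If $f''$ is not convex, every dually flat manifold of dimension $m$ is locally isomorphic to a $\phi$-exponential family. If $f$ is self-dual and doubling, the converse holds. For the Kaniadakis exponential the condition is $\kappa>1/3$.
\end{corollary}

\begin{proof}
If $r=2$, use items 2 and 3 of Th.~\ref{th:local}. If $r\ge4$, then $|\theta|^2-N\theta_1^r$ is a Hessian potential near 0, and item 4 applies. The last assertion follows from Eq.~\eqref{eq:index}.
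\end{proof}

\begin{example}[A quartic potential]
The function $b(t)=t^2/2-t^4$ is realized near 0 by a $\kappa$-exponential family if, and only if, $\kappa>1/3$. Sufficiency follows from Th.~\ref{th:local}. Let $\kappa\le1/3$, so that $f^{(4)}>0$. We have $f''=\psi(1-\kappa^2u\psi)f'\ge(1-\kappa)\psi f'$, and Eq.~\eqref{eq:ode} with $k=1$ gives
\[
f'''=\psi^2\big((1-\kappa^2)f'-3\kappa^2uf''\big)\le\big(1+\kappa+\tfrac32\kappa\big)f''\le2f''.
\]
With $y$ and $v$ as above, wherever $b''>0$,
\[
y^{(4)}+13y''\ge f''\left[(13-12b'')v^2-4b'''v+3(b'')^2\right]+(24-13b'')f'.
\]
The right side is positive for all $v$ when $t$ is near 0. The last step in the proof of Th.~\ref{th:local} then excludes a realization.
\end{example}

\section{Compact sets}
\label{sec:compact}

Multiplying a potential by a positive constant rescales the metric and leaves both flat connections unchanged. After such a rescaling, no restriction remains on a compact set, whatever the index.

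\begin{theorem}\label{th:compact}
Let $f$ be tempered and doubling. Let $\beta$ be a Hessian potential on $\Omega\subset\reals^m$, let $B\subset\Omega$ be compact, and let $1\le A<\infty$. For all sufficiently large real $N$, the function $N\beta$ is realized on $B$ with moments of order $A$.
\end{theorem}

\begin{proof}
Choose a compact convex set $\Omega'\subset\Omega$ with $B$ in its interior, and extend $\beta$ smoothly from a neighborhood of $\Omega'$. Take $s\ge\max(A+2,d+3)$. If the statement fails, Prop.~\ref{prop:alternative} gives $N_n\to\infty$ and obstructions $T_n$ for $N_n\beta$, supported in $B$, with $\|T_n\|_s=1$. With $f_n(u)=f(N_nu)/f(N_n)$, we have
\begin{equation}\label{eq:rescaled}
T_n\big(f_n(\ell-\beta)\big)\ge T_n(1)/f(N_n)\qquad\text{for all }\ell,
\end{equation}
and the right side tends to zero.

The $f_n$ are convex, and doubling gives $0\le f_n(u)\le D\br u^d$. Along a subsequence they converge locally uniformly to a convex nondecreasing function $F$ such that
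\begin{equation}\label{eq:profile}
F=0\text{ on }]-\infty,0],\qquad F(1)=1,\qquad F(2u)\le DF(u).
\end{equation}
In particular $F>0$ on $\reals_>$. By Lemma~\ref{lem:compact} we may assume $T_n\to T\ne0$.

Let $\chi$ be as in the proof of that lemma. For fixed $n$, the function $\int f_n(c+z-\beta)\chi(z)\,dz$ tends to zero in $C^\infty(U)$ as $c\to-\infty$. By Eq.~\eqref{eq:rescaled}, $T_n(1)\le0$, and so $T(1)\le0$. We will show that $T$ is a positive measure, which contradicts $T\ne0$.

For $h>0$, put
\[
F_h(u)=F(h^2u)/F(h^2),\qquad g_h(u)=\int F_h(u+z)\chi(z)\,dz.
\]
In Eq.~\eqref{eq:rescaled} replace $\ell$ by $\ell+h^2z$, average in $z$ against $\chi$, and let $n\to\infty$. The averaged functions converge in $C^\infty(U)$, so
\begin{equation}\label{eq:bump}
T\big(g_h((\ell-\beta)/h^2)\big)\ge0\qquad\text{for all }\ell.
\end{equation}
The $F_h$ are convex and satisfy Eq.~\eqref{eq:profile}, so they converge locally uniformly along a sequence $h\to0$. Along it, $g_h$ converges locally uniformly with all derivatives to a function $g\ge0$ with $g(0)\ge1$. All the $g_h$, and $g$, vanish on $]-\infty,-2]$.

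If $\ell$ is the tangent to $\beta$ at $x\in\Omega'$, then $\beta-\ell$ is the Bregman divergence
\[
\Delta(\theta,x)=\beta(\theta)-\beta(x)-\nabla\beta(x)\cdot(\theta-x),
\]
and $\Delta(\theta,x)\ge c|\theta-x|^2$ on $\Omega'\times\Omega'$ for some $c>0$. Let $\eta\ge0$ be a test function supported in the interior of $\Omega'$. For $\theta$ near $B$, put
\begin{align*}
\eta_h(\theta)&=h^{-m}\int\eta(x)\,g_h\big(-\Delta(\theta,x)/h^2\big)\,dx\\
&=\int\eta(\theta+hy)\,g_h\!\left(-\int_0^1t\;y\cdot\nabla^2\beta(\theta+thy)y\;dt\right)dy.
\end{align*}
By Eq.~\eqref{eq:bump}, $T(\eta_h)\ge0$. The last integrand vanishes for $|y|^2>2/c$. Hence, along our sequence, $\eta_h\to J\eta$ with all derivatives near $B$, where
\[
J(\theta)=\int g\big(-\tfrac12\,y\cdot\nabla^2\beta(\theta)y\big)\,dy
\]
is smooth and strictly positive on $\Omega'$. Thus $T(J\eta)\ge0$ for every such $\eta$, and $T$ is a positive measure.
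\end{proof}

Both theorems can be read as statements on a single convex functional. Let $L_0^{1/\kappa}$ be the space of centered elements of $L^{1/\kappa}[0,1]$, and let $f$ be the Kaniadakis exponential. Following \citet{pistone09}, define $K\colon L_0^{1/\kappa}\to\reals$ by $\int_0^1f(u-K(u))\,dx=1$. We call $\beta$ a \emph{section} of $K$ on $B$ if, for some $u_0,\dots,u_m\in L_0^{1/\kappa}$, the function $K(u_0+\sum_j\theta_ju_j)-\beta(\theta)$ agrees on $B$ with an affine function.

\begin{theorem}\label{th:np}
Let $0<\kappa<1$ and $m\ge1$.
\begin{enumerate}
\item Every Hessian potential in $m$ variables is locally a section of $K$ if, and only if, $\kappa>1/3$.
\item For every $\kappa$, all large multiples of a Hessian potential are sections of $K$ on any given compact subset of its domain.
\end{enumerate}
\end{theorem}

\begin{proof}
Every Borel probability on $\reals^{m+1}$ is an image of the Lebesgue measure on $[0,1]$. So a realization with moments of order $1/\kappa$ can be placed on $[0,1]$. With $u_j=H_j-\E[H_j]$,
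\[
K\Big(u_0+\sum_{j=1}^m\theta_ju_j\Big)=\beta(\theta)-\E[H_0]-\theta\cdot\E[H].
\]
Conversely, a section gives a realization by adding constants to the $u_j$. The result follows from Th.~\ref{th:local}, Eq.~\eqref{eq:index} and Th.~\ref{th:compact}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

By Th.~\ref{th:local}, finite families govern the local realization problem for tempered deformations, and derivatives of order higher than $r$ are free as soon as $j^r\beta\in\jets^\circ$. For the Kaniadakis exponential, the order of the constraints rises by two at each of the values $\kappa=1/3,1/5,1/7,\dots$ For $\kappa>1/3$, any local property shared by the geometries of all $\kappa$-exponential families holds on every dually flat manifold. For instance, the quantum potential $\log\operatorname{Tr}\exp(\sum_j\theta_jA_j)$, with $I,A_1,\dots,A_m$ linearly independent Hermitian matrices, is then locally the normalizing function of a family of ordinary probability densities.

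For the ordinary exponential, the theorem of \citet{widder} characterizes $e^\alpha$ by exponential convexity; see \citet{banerjee} for its use with Bregman divergences. Analyticity excludes analogues of Th.~\ref{th:local}(2) and Th.~\ref{th:compact}. \citet{le} realized compact statistical manifolds by statistical models, which in general are not exponential families. Realization by ordinary exponential families is studied by \citet{gnandi} for certain three-dimensional manifolds, and \citet{ty} show that an open exponential family is determined up to equivalence by its Hessian structure. In the deformed case, \citet{aom} and \citet{mt} go from the family to the geometry. We know of no published converse for the normalizing function.

The synthesis of plane waves from ridge functions in Eq.~\eqref{eq:wave} follows an idea of \citet{irie}. We combine it with the one-sided bound \eqref{eq:onesided} to obtain exact representations by positive measures. A related flexibility is known in convex geometry, where \citet{weil} showed that zonoids have no local characterization.

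Our results have some limits. Th.~\ref{th:local} does not decide the case $j^r\beta\in\jets\setminus\jets^\circ$. The proofs use the offset, and they do not estimate the neighborhood or the factor $N$. Finally, the convex support cannot in general be bounded. If $f$ is the Kaniadakis exponential and $H$ is bounded, then $\E_\mu[f(H_0+\theta\cdot H-a)]$ is analytic in $(\theta,a)$, because $\psi$ is holomorphic and bounded on a strip, and so $\alpha$ is analytic. By Fatou's lemma along rays, a realization on all of $\reals^m$ of a potential with bounded gradient has bounded $H$. Hence the compact set in Th.~\ref{th:compact} cannot be replaced by $\reals^m$. Describing the analytic potentials that occur with a prescribed marginal polytope is a separate problem, which we leave open.

\end{document}
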